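# Accelerating Greedy Coordinate Methods to the Sparse Approximation Limit with Multiscale Error Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Frank–Wolfe and greedy coordinate descent inspect the whole gradient but add one coordinate at a time. Their error after $k$ updates is $O(1/k)$, whatever the number $n$ of coordinates. The worst-case bounds for their accelerated variants improve on this only once $k$ exceeds $n$. The orthogonal greedy algorithm converges faster on correlated dictionaries, but it refits every coefficient in every iteration. We study whether single-coordinate updates can be accelerated when $k\ll n$.

For smooth convex minimization over the simplex, we answer this in terms of a non-increasing sequence $\lambda_1\ge\lambda_2\ge\cdots$ of restricted eigenvalues of the curvature matrix. The classical rate is $\lambda_1/k$. Our algorithm, Tree-EF, attains $(\lambda_1+\dots+\lambda_k)/k^2$ up to logarithmic factors, and for every matrix no method beats $\lambda_{2k+1}/(4k+4)$. When $\lambda_m\asymp m^{-\alpha}$ with $0\le\alpha<1$, the optimal rate is therefore $k^{-1-\alpha}$, which Tree-EF attains within a single factor $\log n$.

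The algorithm tracks a dense accelerated iteration by sparse updates and corrects the rounding errors on all dyadic time scales. It reaches the rates of the orthogonal greedy algorithm in this range without refitting, for general smooth convex objectives and with a feasible output.

## 1 Introduction

Many learning problems ask for a good convex combination of a large number of atoms, such as training points in kernel classification, features in sparse regression, or neurons in a shallow network. They take the form

$$
f^*=\min_{x\in\Delta}f(x),\qquad \Delta=\Big\{x\in\mathbb R^n: x\ge0,\ \sum_i x_i=1\Big\},\qquad n\ge2. \tag{1}
$$

Here $f$ is convex, and its curvature is bounded by the Gram matrix $M_{ij}=\langle a_i,a_j\rangle$ of atoms $a_1,\dots,a_n$ in a Hilbert space. The standard example is $f(x)=\phi(\sum_i x_ia_i)+\langle c,x\rangle$ with $\phi$ convex and $1$-smooth.

Greedy methods build their iterates from the coordinate vectors $e_1,\dots,e_n$, and we measure their cost in *steps*. A step forms a linear combination of two vectors, each of which is a coordinate vector or the result of an earlier step. A *$k$-step method* performs at most $k$ steps. It evaluates $\nabla f$ only at coordinate vectors and at vectors it has formed, and it outputs one such vector lying in $\Delta$. It may use $M$, past gradients and randomness to choose its steps. An iteration of Frank–Wolfe is one step, and an iteration of accelerated coordinate descent is three.

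Steps control two resources. (i) The output has at most $k+1$ nonzero entries. (ii) If $f$ is quadratic with Hessian $M$, storing $Mv$ next to each vector $v$ provides all gradients in time $O(n)$ per step, whereas one dense product costs $n^2$. There are three obstacles to improving the $O(1/k)$ rate:

- **Momentum is dense.** Accelerated greedy methods pay for sparse momentum updates with a worst-case bound of order $n^2\|x^*\|_2^2/k^2$ (Lu et al., 2018; Locatello et al., 2018). Since $\|x^*\|_2^2\ge\|x^*\|_1^2/n$, this beats $\|x^*\|_1^2/k$ only when $k\gtrsim n$.
- **Refitting is expensive.** The orthogonal greedy algorithm (OGA) attains the optimal approximation rate on dictionaries of small entropy (Siegel and Xu, 2022). Its standard implementation spends $\Theta(N^2)$ steps on $N$ iterations, and its coefficients need not stay bounded in $\ell_1$.
- **Some dictionaries allow no acceleration.** For orthonormal atoms, sparsity alone forces error $\Omega(1/k)$ when $k\ll n$ (Jaggi, 2013). Any improvement must depend on $M$.

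**Our contributions.** We address two questions. *(i) For which matrices $M$ can greedy coordinate methods be accelerated when $k\ll n$? (ii) Can $k$ steps reach the worst-case accuracy of the best $k$-sparse point?*

- We define a profile $\lambda_1\ge\lambda_2\ge\cdots$ of $M$ and give a $k$-step method with error $\tilde O((\lambda_1+\dots+\lambda_k)/k^2)$. Beyond the profile, $n$ enters only through $\log n$.
- We prove the lower bound $\lambda_{2k+1}/(4k+4)$ for every $M$. This determines the optimal exponent whenever $\lambda_m\asymp m^{-\alpha}$ with $0\le\alpha\le1$.
- We derive rates for low-rank problems and shallow networks, and a running time for kernel classification that improves on the perceptron bound.

| Method | Error bound after $k$ steps |
|---|---|
| Frank–Wolfe | $k^{-1}$ |
| Accelerated semi-greedy descent (unconstrained) | $n^2\lVert x^*\rVert_2^2\,k^{-2}$ |
| OGA (unconstrained least squares, entropy condition of Section 5.1) | $k^{-(1+\alpha)/2}$ |
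| **Tree-EF** | $k^{-1-\alpha}\log n$ |
| **Lower bound** | $k^{-1-\alpha}$ |

*Table 1: Bounds when $\lambda_m\asymp m^{-\alpha}$, $0\le\alpha<1$ and $2k+2\le n$.*

## 2 Background and Related Work

**Greedy methods and acceleration.** Dimension-free $O(1/k)$ rates are classical (Barron et al., 2008; Clarkson, 2010; Jaggi, 2013; Karimireddy et al., 2019). Linear rates require further condition numbers (Nutini et al., 2015; Lacoste-Julien and Jaggi, 2015). Lu et al. (2018) and Locatello et al. (2018) took up the problem of accelerating greedy updates, and both pair a greedy coordinate with a random one. Song et al. (2017) use dense momentum updates. Lu et al. (2020) accelerate boosting by carrying residuals forward, with a constant that depends on the minimal cosine angle of the dictionary. Conditional gradient sliding (Lan and Zhou, 2016) reduces the number of gradients, but its error remains $O(1/k)$ in the number of steps.

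**Sparse approximation and rounding.** Makovoz (1996) improved the rate of independent sampling by stratification. Entropy-based rates for OGA are due to Siegel and Xu (2022), with refinements by Li and Siegel (2024). Rounding by a walk that fixes one coordinate at a time goes back to Beck and Fiala (1981). Deville and Tillé (2004) give an unbiased version, and Larsen (2019) uses eigenvectors to control the Euclidean error. Kernel thinning (Dwivedi and Mackey, 2021) is closely related. These rounding methods sparsify a known combination, whereas in (1) the combination has yet to be found.

**Error feedback and multiscale estimates.** Error feedback returns compression errors to later updates (Seide et al., 2014; Stich et al., 2018). Li and Li (2022) analyze residuals that are corrected after a delay, using a virtual iterate that includes all outstanding residuals. Our identity (11) is bookkeeping of that kind. Dyadic partial sums are standard in private counting (Dwork et al., 2010). For matrix games, Carmon et al. (2019) sample from differences of iterates, and Carmon et al. (2024) maintain reference points at several scales. Lucas et al. (2019) damp oscillations by combining momentum on several time scales.

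## 3 Tree-EF: Sparse Acceleration with Multiscale Error Feedback

### 3.1 Rounding Operators

We write $[T]=\{1,\dots,T\}$ and $\|v\|_M^2=v^\top Mv$. A vector is *balanced* if its entries sum to zero.

**Definition 1 (Profile).** For $1\le m<n$, let

$$
\lambda_m=\max_{|S|=m+1}\ \min\big\{\|d\|_M^2:\ d\text{ balanced},\ \operatorname{supp}d\subseteq S,\ \|d\|_2=1\big\}.
$$

Set $\lambda_m=0$ for $m\ge n$, and $\Lambda_m=\lambda_1+\dots+\lambda_m$.

Enlarging $S$ can only decrease the minimum, so the profile is non-increasing. Its first term is $\lambda_1=\frac12\max_{i,j}\|a_i-a_j\|^2$, and the Frank–Wolfe rate is $O(\lambda_1/k)$. A nonzero balanced vector is $v=\frac12\|v\|_1(p-p')$, where $p,p'\in\Delta$ are its normalized positive and negative parts. Hence

$$
\|x-x'\|_M^2\le2\lambda_1\quad(x,x'\in\Delta),\qquad \|v\|_M^2\le\tfrac12\lambda_1\|v\|_1^2\quad(v\text{ balanced}). \tag{2}
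$$

**Definition 2 ($\sigma$-rounding).** Random maps $\mathcal R_m:\Delta\to\Delta$, $m\ge1$, form a $\sigma$-rounding if $\mathcal R_m(p)$ has at most $2m$ nonzero entries and

$$
\mathbb E\,\mathcal R_m(p)=p,\qquad \mathbb E\|\mathcal R_m(p)-p\|_M^2\le\sigma(m)^2 .
$$

We extend $\mathcal R_m$ to balanced vectors by rounding $p$ and $p'$ independently, with $\mathcal R_m(0)=0$. For $v$ balanced or in $\Delta$, the result has at most $4m$ nonzero entries and satisfies

$$
\mathbb E\,\mathcal R_m(v)=v,\qquad\mathbb E\|\mathcal R_m(v)-v\|_M^2\le\sigma(m)^2\|v\|_1^2. \tag{3}
$$

We use two operators. Running times count real operations, and reading an entry of $M$ has unit cost.

**Proposition 1 (Pivot rounding).** Every $M$ admits a $\sigma$-rounding with $\sigma(m)^2=3\Lambda_m/m^2$. One call takes time $O(n+m^5\log(2m))$.

*Proof.* Let $p'$ be the empirical distribution of $m^2$ independent draws from $p$. The variance of one random atom is half the mean squared distance between two independent copies. Thus $\mathbb E\|p'-p\|_M^2\le\lambda_1/m^2$.

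Put $u=mp'$ and $\underline u=\lfloor u\rfloor$. We move $u$ inside the box $\underline u+[0,1]^n$, keeping its sum equal to $m$. The number $r$ of non-integer entries is then never $1$. While $r\ge2$, make the following move.

1. Choose a set $S$ of $s+1=\min\{r,m+1\}$ non-integer coordinates.
2. Choose a balanced $d\ne0$ supported on $S$ with $\|d\|_M^2\le2\lambda_s\|d\|_2^2$.
3. The line $u+\mathbb Rd$ meets the box in a segment. Jump to one of its endpoints, with probabilities that preserve the mean.

Each move makes another entry an integer, so there are at most $m^2$ moves. We return $u/m$, which is unbiased, lies in $\Delta$, and has at most $m$ nonzero entries.

Let $V(u)=\sum_i(u_i-\underline u_i)(\underline u_i+1-u_i)\ge0$. The expected decrease of $V$ in a move equals the expected squared Euclidean length of that move. Moreover $V\le\min\{m,r/4\}$.

Let $q_j$ be the expected total squared Euclidean length of the moves with $s\le j$, so that $q_0=0$ and $q_m\le m$. For $1\le j<m$, these moves occur only once $r\le j+1$, and therefore $q_j\le(j+1)/4\le j$. The moves are martingale differences, so their total variance in $\|\cdot\|_M$ is at most

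$$
2\sum_{j=1}^m\lambda_j(q_j-q_{j-1})=2\sum_{j<m}(\lambda_j-\lambda_{j+1})q_j+2\lambda_mq_m\le2\Lambda_m.
$$

Dividing by $m^2$ and adding the sampling variance proves the bound.

To find $d$, let $G$ represent $M$ in an orthonormal basis of the balanced vectors on $S$. If $G$ is singular, take a null vector. Otherwise let $h=\lceil\log_2(s+1)\rceil$. Some column of $G^{-h}$ has Rayleigh quotient at most $\operatorname{tr}G^{1-2h}/\operatorname{tr}G^{-2h}$. By Hölder's inequality this is at most $s^{1/(2h)}\lambda_{\min}(G)\le2\lambda_s$. Finding that column takes time $O(m^3\log(2m))$. ∎

The second operator is Makovoz's stratified sampling, which is much cheaper. Let $r_m$ be the least radius for which $m$ balls cover the atoms.

**Proposition 2 (Stratified rounding).** Every $M$ admits a $\sigma$-rounding with $\sigma(m)^2=4r_m^2/m$. After $O(nk)$ preprocessing, a call with $m\le k$ takes time $O(n+m)$.

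*Proof.* Farthest-first traversal (Gonzalez, 1985) takes time $O(nk)$. For every $m\le k$, it partitions the atoms into at most $m$ cells of radius at most $2r_m$. From a cell of mass $p_C>0$, draw $\lceil mp_C\rceil$ independent indices with probabilities proportional to $p$, and split $p_C$ equally among them. This is unbiased and uses at most $2m$ draws, each of constant cost with alias tables. The variance is at most $\sum_C4r_m^2p_C^2/\lceil mp_C\rceil\le4r_m^2/m$. ∎

### 3.2 Tree-EF Algorithm

For $t\ge1$, let $2^{\nu(t)}$ be the largest power of two dividing $t$, and let $\mathrm{pa}(t)=t-2^{\nu(t)}$. Algorithm 1 maintains dense weights $w_t$, a sparse copy $z_t$ of these weights, and query points $y_t$. The dense weights serve only to select coordinates. They are never multiplied by $M$ or passed to the gradient oracle.

---

**Algorithm 1: One stage of Tree-EF**

**Input:** $x\in\Delta$, depth $J\ge0$, weights $\omega_0,\dots,\omega_J>0$, integer budgets $m_0,\dots,m_J\ge1$.

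**Parameters:** $T=2^J$, $\ \Omega=\sum_{j=0}^J\omega_j$, $\ \kappa=T/(15\Omega)$, $\ \mu=50/\kappa$.

**Initialize:** $y_0=x$, $\ g_{-1}=g_0=\nabla f(x)$, $\ w_0=(1/n,\dots,1/n)$, $\ z_0=\mathcal R_{m_J}(w_0)$.

**For** $t=1,\dots,T$, with sums taken over $0\le j\le\nu(t)$:

1. Set $\tilde g_t=2g_{t-1}-g_{t-2}$ and
$$w_t=\arg\min_{w\in\Delta}\Big\{\langle\tilde g_t,w\rangle+\mu\sum_j\omega_j\,\mathrm{KL}(w\,\|\,w_{t-2^j})\Big\}.$$
2. With fresh randomness, set
$$z_t=z_{\mathrm{pa}(t)}+\mathcal R_{m_{\nu(t)}}\big(w_t-w_{\mathrm{pa}(t)}\big).$$
3. Set
$$y_t=\frac{z_t+\kappa\sum_j\omega_j\,y_{t-2^j}}{1+\kappa\sum_j\omega_j},\qquad g_t=\nabla f(y_t).$$

**Return** $\hat x=\mathcal R_{m_J}(\bar x)$, where $\bar x=\frac1{16}x+\frac{15}{16T}\sum_{t=1}^Tw_t$.

---

Line 1 has the entrywise closed form

$$
w_t\propto\exp\Big(\frac{\sum_j\omega_j\ln w_{t-2^j}-\tilde g_t/\mu}{\sum_j\omega_j}\Big).
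$$

The full method starts at a vertex $e_i$ minimizing $\nabla_if(e_1)$. It then runs stages $J=0,1,\dots,J_{\max}$, each from the output of the previous one.

**Stale residuals.** Line 2 cancels every rounding error made after round $\mathrm{pa}(t)$ and sends the whole increment again. The new error stays in $z$ for up to $2^{\nu(t)}$ rounds. We choose the budgets so that an error lasting $2^j$ rounds has relative size about $2^{-j}$. Accurate rounding is expensive, but level $j$ is used in at most $T/2^j$ rounds.

**Comparison with prior work.** With only the terms $j=0$ and no rounding, lines 1 and 3 are the optimistic primal–dual form of acceleration (Rakhlin and Sridharan, 2013; Lan and Zhou, 2018; Wang and Abernethy, 2018). Its analysis controls squared changes between consecutive rounds. Extending that control to windows of length $2^j$ by the triangle inequality loses a factor $2^j$. The new ingredient is the averaging over dyadic predecessors in both lines. It controls the changes of the weights and of the gradients over all dyadic windows at once.

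## 4 Theoretical Results

**Assumption 1 (Convexity and smoothness).** The function $f$ is differentiable on $\mathbb R^n$, and for all $x,y\in\mathbb R^n$,

$$
0\le D(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac12\|x-y\|_M^2.
$$

We need this outside $\Delta$ because query points may have negative entries. The output is always feasible. Proofs for this section are in Appendix A.

### 4.1 The Sparse Approximation Limit

**Theorem 1 (Lower bound).** For every positive semidefinite $M$ and every $k\ge1$, there is a quadratic $f$ with Hessian $M$ on which the output $x$ of every $k$-step method satisfies

$$
f(x)-f^*\ge\frac{\lambda_{2k+1}}{4(k+1)}.
$$

**Remark 1.** The bound holds for every feasible point with at most $k+1$ nonzero entries, so it applies even to a method that knows $f$. In particular, no acceleration is possible while $\lambda_{2k+1}$ is comparable to $\lambda_1$.

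### 4.2 Convergence of Tree-EF: Acceleration with Few Coordinates

Each stage also provides a lower bound on the optimum:

$$
\ell^*=\min_{u\in\Delta}\frac1T\sum_{t=1}^T\big[f(y_t)+\langle g_t,u-y_t\rangle\big]\le f^*. \tag{4}
$$

We bound the gap $f(\hat x)-\ell^*$, which dominates the optimization error.

**Theorem 2 (One stage).** Let Assumption 1 hold, and run Algorithm 1 with a $\sigma$-rounding. Suppose that

$$
\omega_0^2\ge\lambda_1,\qquad \omega_{j+1}\le\sqrt2\,\omega_j\quad(j<J),\qquad 2^j\sigma(m_j)\le\omega_j\quad(j\le J). \tag{5}
$$

The stage uses $T+1$ gradients and at most $10\sum_{j=0}^J2^{J-j}m_j$ steps, and

$$
\mathbb E[f(\hat x)-\ell^*]\le\frac{f(x)-f^*}{8}+\frac{1500\,\Omega^2(1+\ln n)}{T^2}.
$$

Suitable weights and budgets give the following rates, where $\hat x$ and $\ell^*$ refer to the last stage.

**Corollary 1 (Arbitrary profile).** Under Assumption 1, for every $k\ge1$, Tree-EF with Pivot rounding gives a $k$-step method with

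$$
\mathbb E[f(\hat x)-\ell^*]=O\Big(\frac{\lambda_1+\dots+\lambda_k}{k^2}\,\log n\,\log^4(2k)\Big).
$$

**Corollary 2 (Polynomial decay).** Let Assumption 1 hold and let $0\le\alpha<1$. Suppose either that $\lambda_m\le Lm^{-\alpha}$ for all $m$ and Pivot rounding is used, or that $r_m^2\le Lm^{-\alpha}$ for all $m$ and Stratified rounding is used. Then Tree-EF gives a $k$-step method that evaluates $O(k^{(1+\alpha)/2})$ gradients and satisfies

$$
\mathbb E[f(\hat x)-\ell^*]=O_\alpha\Big(\frac{L\log n}{k^{1+\alpha}}\Big).
$$

**Corollary 3 (Running time).** If $f$ is quadratic with Hessian $M$, these methods run in total time $O(nk)$ with Stratified rounding and $O(nk+k^5\log(2k))$ with Pivot rounding.

**Remark 2.** The parameters in Corollary 1 use $\Lambda_k$, or an upper bound that then replaces it. We have $\Lambda_k\in[\lambda_1,k\lambda_1]$, and $\max_i\|a_i-a_1\|^2$ determines $\lambda_1$ within a factor $4$. If function values are available, one can therefore try $O(\log(2k))$ guesses and keep the best output. This multiplies the number of steps by one logarithm.

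**Discussion.** Theorem 1 and Corollary 1 agree up to logarithms whenever the average $\Lambda_k/k$ is within logarithmic factors of $\lambda_{2k+1}$. This includes $\lambda_m\asymp m^{-\alpha}$ for $m\le2k+1$, with any $0\le\alpha\le1$. For $\alpha<1$, Corollary 2 leaves only the factor $\log n$. It reaches accuracy $\epsilon\le L$ with $O_\alpha(\sqrt{L\log n/\epsilon})$ gradients, the same order as accelerated mirror descent with dense updates. If the profile decays faster than $1/m$, we obtain $\tilde O(1/k^2)$ and do not claim that this is optimal.

**Comparison with prior results on greedy methods.** To our knowledge, these are the first bounds that reach the sparse approximation rate $k^{-1-\alpha}$, for $\alpha>0$, with a near-linear number of steps. Tree-EF selects coordinates by exponential weights and rounding rather than by the Gauss–Southwell rule. It needs all $n$ partial derivatives, as an exhaustive greedy search does. It does not apply when an oracle returns only the best atom.

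## 5 Applications

### 5.1 Low Rank and Small Entropy

Let $\rho_m$ be the least radius for which $2^m$ balls cover the convex hull of the atoms. The second claim below uses a volume comparison of the kind found in the analysis of OGA (Li and Siegel, 2024).

**Proposition 3.** We have $\lambda_m=0$ for $m>\operatorname{rank}M$, and $\lambda_m\le8\pi\mathrm e\,m\rho_m^2$ for all $m$.

*Proof.* The balanced vectors on $m+1$ coordinates form a space of dimension $m$. If $m>\operatorname{rank}M$, it contains a nonzero null vector of $M$.

Now let $S$ attain $\lambda_m>0$. The face of $\Delta$ on $S$ has $m$-dimensional volume $\sqrt{m+1}/m!\ge m^{-m}$. Its image under $x\mapsto\sum_ix_ia_i$ has volume at least $\lambda_m^{m/2}m^{-m}$. A ball of radius $\rho_m$ covers at most $(2\pi\mathrm e/m)^{m/2}\rho_m^m$ of this volume, and $2^m$ balls cover all of it. Taking $m$-th roots and squaring gives the claim. ∎

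For low-rank matrices, Corollary 1 gives error $\tilde O(\lambda_1\operatorname{rank}(M)/k^2)$. When a factorization of $M$ is given explicitly, the methods of Carmon et al. (2019, 2024) already exploit low rank, and we claim no better running time in that case.

If $\rho_m=O(m^{-(1+\alpha)/2})$ with $\alpha<1$, Corollary 2 gives error $O(k^{-1-\alpha}\log n)$. Under this entropy condition on the symmetric hull, Siegel and Xu (2022) prove squared error $O(N^{-1-\alpha})$ after $N$ iterations of OGA, for targets in that hull. Tree-EF reaches this accuracy in $\tilde O(N)$ steps rather than $\Theta(N^2)$.

As an example, take ReLU neurons with unit weight vectors and bounded biases, viewed in $L^2$ of the unit ball of $\mathbb R^d$. Their symmetric convex hull has $\rho_m=O(m^{-1/2-3/(2d)})$ (Siegel and Xu, 2024). For $d\ge4$ and any $n$ such neurons, our error is $O(k^{-1-3/d}\log n)$.

### 5.2 Kernel Classification

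Let $a_i$ be the feature vector of the $i$-th training point multiplied by its label. Suppose the data are separable with margin

$$
\gamma=\max_{\|\theta\|=1}\min_i\langle\theta,a_i\rangle=\min_{x\in\Delta}\|x\|_M>0.
$$

**Corollary 4.** Suppose $r_m^2\le Lm^{-\alpha}$ for all $m$, with $0\le\alpha<1$. With probability at least $1/2$, Tree-EF finds a separator of margin at least $\gamma/2$ in time

$$
O_\alpha\big(n\,(1+L\gamma^{-2}\log n)^{1/(1+\alpha)}\big).
$$

*Proof.* Take $f(x)=\frac12\|x\|_M^2$, so $f^*=\gamma^2/2$. By Corollaries 2 and 3, the stated time suffices for $\mathbb E[f^*-\ell^*]\le3\gamma^2/16$. Markov's inequality gives $\ell^*\ge\gamma^2/8$ with probability at least $1/2$. Let $\theta=\frac1T\sum_t\sum_i(y_t)_ia_i$, using the last stage. By (4) and Jensen's inequality,

$$
\min_i\langle\theta,a_i\rangle\ge\ell^*+\tfrac12\|\theta\|^2\ge\tfrac18\gamma^2+\tfrac12\|\theta\|^2\ge\tfrac\gamma2\|\theta\|.
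$$

The left side is positive, so $\theta\ne0$. ∎

For a normalized kernel accessed through its entries, the perceptron takes time $O(n/\gamma^2)$. Its accelerated version takes $O(n^2\sqrt{\log n}/\gamma)$ (Ramdas and Peña, 2014). Corollary 4 improves the exponent of $1/\gamma$ in the first bound while remaining nearly linear in $n$.

Consider the Laplace kernel $\exp(-\|s-s'\|_2)$ on $[0,1]^d$, with $d\ge2$. Squared feature distances are at most $2\|s-s'\|_2$, so $r_m^2=O_d(m^{-1/d})$. The running time is $\tilde O_d(n\gamma^{-2d/(d+1)})$.

For this kernel, points with separation $q\le1$ have a Gram matrix with smallest eigenvalue at least $c_dq$ (Wendland, 2005, Chapter 12). Taking subgrids of a regular grid gives $\lambda_m=\Omega_d(m^{-1/d})$ for $m<n$. By Theorem 1, the exponent $1+1/d$ for problem (1) is then optimal.

## 6 $\ell_1$ Constraints and Penalties in Tree-EF

Let $F$ satisfy Assumption 1, and consider minimizing $F(\theta)+\tau\|\theta\|_1$ subject to $\|\theta\|_1\le R$, where $\tau\ge0$. On the simplex with $2n+1$ coordinates $x=(x',x'',x_0)$, define

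$$
f(x)=F\big(R(x'-x'')\big)+\tau R\sum_i(x_i'+x_i'').
$$

This function satisfies Assumption 1 with atoms $\pm Ra_i$ and $0$. The two problems have the same optimal value, and the objective at $\theta=R(x'-x'')$ is at most $f(x)$. Each step in $x$ induces one step in $\theta$.

The rank is unchanged, and $2m+1$ balls of radius $Rr_m$ cover the new atoms. Their convex hull is $R$ times the symmetric hull of the original atoms. The upper bounds based on rank, covering radii and entropy of the symmetric hull therefore carry over with a factor $R^2$. Taking $\tau=0$ and $R\ge\|\theta^*\|_1$ covers the unconstrained problem of Lu et al. (2018).

## 7 Conclusion

Greedy coordinate methods can be accelerated long before they have touched all coordinates, provided the restricted eigenvalues of the curvature matrix decay. For polynomial decay no faster than $1/m$, Tree-EF matches the worst-case accuracy of the best sparse point up to logarithms.

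The optimal rate under faster decay remains open. It would also be useful to remove the polynomial overhead of Pivot rounding, and to obtain similar rates from an oracle that returns only the best atom.

## References

- Barron, Cohen, Dahmen and DeVore (2008). Approximation and learning by greedy algorithms. *Annals of Statistics*.
- Beck and Fiala (1981). "Integer-making" theorems. *Discrete Applied Mathematics*.
- Carmon, Jin, Sidford and Tian (2019). Variance reduction for matrix games. *NeurIPS*.
- Carmon, Jambulapati, Jin and Sidford (2024). A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. *SODA*.
- Clarkson (2010). Coresets, sparse greedy approximation, and the Frank–Wolfe algorithm. *ACM Transactions on Algorithms*.
- Deville and Tillé (2004). Efficient balanced sampling: The cube method. *Biometrika*.
- Dwivedi and Mackey (2021). Kernel thinning. *COLT*.
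- Dwork, Naor, Pitassi and Rothblum (2010). Differential privacy under continual observation. *STOC*.
- Gonzalez (1985). Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*.
- Jaggi (2013). Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*.
- Karimireddy, Koloskova, Stich and Jaggi (2019). Efficient greedy coordinate descent for composite problems. *AISTATS*.
- Lacoste-Julien and Jaggi (2015). On the global linear convergence of Frank–Wolfe optimization variants. *NeurIPS*.
- Lan and Zhou (2016). Conditional gradient sliding for convex optimization. *SIAM Journal on Optimization*.
- Lan and Zhou (2018). An optimal randomized incremental gradient method. *Mathematical Programming*.
- Larsen (2019). Constructive discrepancy minimization with hereditary L2 guarantees. *STACS*.
- X. Li and P. Li (2022). Analysis of error feedback in federated non-convex optimization with biased compression. arXiv:2211.14292.
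- Y. Li and Siegel (2024). Entropy-based convergence rates of greedy algorithms. *Mathematical Models and Methods in Applied Sciences*.
- Locatello, Raj, Karimireddy, Rätsch, Schölkopf, Stich and Jaggi (2018). On matching pursuit and coordinate descent. *ICML*.
- Lu, Freund and Mirrokni (2018). Accelerating greedy coordinate descent methods. *ICML*.
- Lu, Karimireddy, Ponomareva and Mirrokni (2020). Accelerating gradient boosting machines. *AISTATS*.
- Lucas, Sun, Zemel and Grosse (2019). Aggregated momentum: Stability through passive damping. *ICLR*.
- Makovoz (1996). Random approximants and neural networks. *Journal of Approximation Theory*.
- Nutini, Schmidt, Laradji, Friedlander and Koepke (2015). Coordinate descent converges faster with the Gauss–Southwell rule than random selection. *ICML*.
- Rakhlin and Sridharan (2013). Optimization, learning, and games with predictable sequences. *NeurIPS*.
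- Ramdas and Peña (2014). Margins, kernels and non-linear smoothed perceptrons. *ICML*.
- Seide, Fu, Droppo, Li and Yu (2014). 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*.
- Siegel and Xu (2022). Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Transactions on Information Theory*.
- Siegel and Xu (2024). Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks. *Foundations of Computational Mathematics*.
- Song, Cui, Jiang and Xia (2017). Accelerated stochastic greedy coordinate descent by soft thresholding projection onto simplex. *NeurIPS*.
- Stich, Cordonnier and Jaggi (2018). Sparsified SGD with memory. *NeurIPS*.
- Wang and Abernethy (2018). Acceleration through optimistic no-regret dynamics. *NeurIPS*.
- Wendland (2005). *Scattered Data Approximation*. Cambridge University Press.

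# Appendix

## A Proof of Convergence Results

Section A.1 proves Theorem 2 using the two lemmas in Section A.3. Section A.2 derives the corollaries, and Section A.4 proves the lower bound.

### A.1 Proof of Theorem 2: One Stage

Fix the input $x$. All random vectors in the stage are bounded, so the expectations below exist.

For $t\in[T]$ and $0\le j\le\nu(t)$, call $(s,t)=(t-2^j,t)$ an *edge* of level $j$, with weight $\omega_{st}=\omega_j$. The edges of each level form a path from $0$ to $T$. Every sequence $\varphi_0,\dots,\varphi_T$ therefore satisfies

$$
\sum_{(s,t)}\omega_{st}(\varphi_s-\varphi_t)=\Omega(\varphi_0-\varphi_T). \tag{6}
$$

Define

$$
P=\sum_{(s,t)}\omega_{st}\|w_t-w_s\|_1^2,\qquad Q=\sum_{(s,t)}2\omega_{st}D(y_s,y_t),
$$

and let $\bar P=\mathbb EP+2\Omega$ and $\bar Q=\mathbb EQ$. Put $B=\kappa\Omega=T/15$ and

$$
\bar y=\frac{Bx+\sum_{t=1}^Tz_t}{B+T},\qquad\text{noting that}\qquad\bar x=\frac{Bx+\sum_{t=1}^Tw_t}{B+T}.
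$$

Line 3 of the algorithm says that

$$
y_t-z_t=\kappa\sum_{s}\omega_{st}(y_s-y_t), \tag{7}
$$

where the sum is over edges entering $t$. Summing over $t$ and applying (6) gives $\bar y=(By_T+\sum_ty_t)/(B+T)$.

Let $u\in\Delta$ attain the minimum in (4). Take the inner product of (7) with $g_t$, and use $\langle g_t,y_s-y_t\rangle=f(y_s)-f(y_t)-D(y_s,y_t)$. By (6),

$$
\sum_tf(y_t)-T\ell^*=\sum_t\langle g_t,y_t-u\rangle=\sum_t\langle g_t,z_t-u\rangle+B\big(f(x)-f(y_T)\big)-\frac\kappa2Q.
$$

Jensen's inequality now yields

$$
\begin{aligned}
(B+T)f(\bar y)\le{}&Bf(x)+T\ell^*-\frac\kappa2Q\\
&+\underbrace{\sum_t\langle\tilde g_t,w_t-u\rangle}_{\mathrm I}
+\underbrace{\sum_t\langle g_t-\tilde g_t,w_t-u\rangle}_{\mathrm{II}}
+\underbrace{\sum_t\langle g_t,z_t-w_t\rangle}_{\mathrm{III}}.
\end{aligned} \tag{8}
$$

The point $u$ is random. The bounds on I and II below hold for every realization, and III does not involve $u$.

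**Bounding term I.** By line 1, the vector $\tilde g_t+\mu\sum_s\omega_{st}(\ln w_t-\ln w_s)$ has equal entries. Hence

$$
\langle\tilde g_t,w_t-u\rangle=\mu\sum_s\omega_{st}\big[\mathrm{KL}(u\|w_s)-\mathrm{KL}(u\|w_t)-\mathrm{KL}(w_t\|w_s)\big].
$$

Apply (6), the bound $\mathrm{KL}(u\|w_0)\le\ln n$ and Pinsker's inequality. They give $\mathrm I\le\mu\Omega\ln n-\frac\mu2P$, and so

$$
\mathbb E[\mathrm I]\le\mu\Omega(1+\ln n)-\frac\mu2\bar P.
$$

**Bounding term II.** Let $d_t=g_t-g_{t-1}$, so that $d_0=0$ and $g_t-\tilde g_t=d_t-d_{t-1}$. With $w_{T+1}:=u$, summation by parts gives $\mathrm{II}=\sum_{t=1}^T\langle d_t,w_t-w_{t+1}\rangle$. By Lemma A.1, (2) and $\lambda_1\le\omega_0^2$,

$$
\mathrm{II}\le\sum_{t=1}^T\sqrt{2D(y_{t-1},y_t)}\;\frac{\omega_0}{\sqrt2}\|w_t-w_{t+1}\|_1\le\sqrt{Q\cdot\frac{P+4\omega_0}{2}}.
$$

The last step uses Cauchy–Schwarz and $\|w_T-u\|_1\le2$. Thus $\mathbb E[\mathrm{II}]\le\sqrt{\bar P\bar Q}$.

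**Bounding term III.** Lemma A.2 gives $\mathbb E[\mathrm{III}]\le6\sqrt{\bar P\bar Q}$.

**Combining the bounds.** Young's inequality gives $7\sqrt{\bar P\bar Q}\le\frac\kappa2\bar Q+\frac{49}{2\kappa}\bar P$. Since $\mu=50/\kappa$, taking expectations in (8) gives

$$
(B+T)\,\mathbb E[f(\bar y)-f^*]+T\,\mathbb E[f^*-\ell^*]+\frac{\bar P}{2\kappa}\le B\big(f(x)-f^*\big)+\mu\Omega(1+\ln n). \tag{9}
$$

The point $\bar y$ may be infeasible, so we pass to $\bar x$. Lemma A.2 and $\kappa\Omega=B$ give

$$
\mathbb E[\bar y-\bar x]=0,\qquad\mathbb E\|\bar y-\bar x\|_M^2\le\frac{\Omega\bar P}{(B+T)^2}\le\frac{\bar P}{\kappa(B+T)}.
$$

Let $x^*$ solve (1), and write $f(v)-f^*=h(v)+D(v,x^*)$ with $h(v)=\langle\nabla f(x^*),v-x^*\rangle$. The function $h$ is affine and nonnegative on $\Delta$, so $\mathbb Eh(\bar y)=\mathbb Eh(\bar x)\ge0$. Lemma A.1 gives $D(\bar x,x^*)\le2D(\bar y,x^*)+\|\bar y-\bar x\|_M^2$. Therefore

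$$
\mathbb E[f(\bar x)-f^*]\le2\,\mathbb E[f(\bar y)-f^*]+\frac{\bar P}{\kappa(B+T)}. \tag{10}
$$

Multiply (9) by $2/(B+T)=15/(8T)$ and apply (10). Using $f^*\ge\ell^*$ and $\mu=750\Omega/T$, we obtain

$$
\mathbb E[f(\bar x)-\ell^*]\le\frac{f(x)-f^*}8+\frac{1407\,\Omega^2(1+\ln n)}{T^2}.
$$

The final rounding is unbiased. By Assumption 1 and (5), it adds at most $\frac12\sigma(m_J)^2\le\Omega^2/(2T^2)$ in expectation. This proves the error bound.

**Counting steps.** Forming $z_t$ takes at most $4m_{\nu(t)}$ steps, and at most $2^{J-j}$ rounds have $\nu(t)=j$. Forming $y_t$ takes $\nu(t)+1$ steps, for a total below $2T$. Forming $z_0$ and $\hat x$ takes at most $4m_J$ steps. The sum is at most $10\sum_j2^{J-j}m_j$. ∎

### A.2 Proofs of Corollaries 1–3

For the starting vertex $e_i$, take $\ell^*=f(e_1)+\langle\nabla f(e_1),e_i-e_1\rangle\le f^*$. Assumption 1 and (2) give $f(e_i)-\ell^*\le\lambda_1$. This proves both rates when $k$ is too small to complete stage $0$.

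Otherwise, let $G_J$ be the expected gap after stage $J$, so that $G_{-1}\le\lambda_1$. Let $W=1500(1+\ln n)\max\Omega^2$, with the maximum taken over all stages. Theorem 2 gives $G_J\le G_{J-1}/8+W4^{-J}$. Since $W\ge\lambda_1$, induction yields

$$
G_J\le2W4^{-J}.
$$

**Corollary 1.** If $\lambda_1=0$, the starting vertex is optimal. Otherwise take $m_j=2^j$ and $\omega_j=\sqrt{3\Lambda_k}$. By Proposition 1, (5) holds whenever $2^J\le k$.

All stages together use at most $20(J_{\max}+1)2^{J_{\max}}$ steps. Choose the largest $J_{\max}$ for which this is at most $k$. Then $2^{-J_{\max}}=O(\log(2k)/k)$ and $W=O(\Lambda_k\log n\log^2(2k))$, which gives the rate.

**Corollary 2.** Put $L'=4L/(1-\alpha)$. In both cases $\sigma(m)^2\le L'm^{-1-\alpha}$ and $\lambda_1\le L'$. In the first case this follows from $\Lambda_m\le Lm^{1-\alpha}/(1-\alpha)$. In the second it follows from Proposition 2 and $\lambda_1\le2r_1^2$.

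Let $\delta=(1-\alpha)/4$ and $p=2/(1+\alpha)$. In stage $J$, choose

$$
\omega_j=\sqrt{L'}\,2^{-\delta\min\{j,J-j\}},\qquad m_j=\Big\lceil\big(2^j\sqrt{L'}/\omega_j\big)^p\Big\rceil.
$$

These satisfy (5), and $\Omega\le2\sqrt{L'}/(1-2^{-\delta})$. Hence $W=O_\alpha(L\log n)$. Moreover,

$$
2^{J-j}m_j\le2\cdot2^{pJ}\,2^{-(J-j)(p(1-\delta)-1)},\qquad p(1-\delta)=\frac{3+\alpha}{2+2\alpha}>1.
$$

Summing over levels and stages bounds the number of steps by $C_\alpha2^{pJ_{\max}}$ for a constant $C_\alpha\ge1$. Choose the largest $J_{\max}$ for which this is at most $k$. Then $4^{-J_{\max}}=O_\alpha(k^{-1-\alpha})$, and the number of gradients is $O(2^{J_{\max}})=O(k^{(1+\alpha)/2})$.

**Corollary 3.** Store $Mv$ with each formed vector $v$. Each step and each gradient then costs $O(n)$. Line 1 costs $O(n(\nu(t)+1))$, for a total of $O(nk)$. There are $O(k)$ rounding calls, and their budgets sum to $O(k)$. Propositions 1 and 2 give the stated times. ∎

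### A.3 Intermediate Lemmas

**Lemma A.1.** Under Assumption 1, for all $x,y,v\in\mathbb R^n$,

$$
|\langle\nabla f(x)-\nabla f(y),v\rangle|\le\sqrt{2D(x,y)}\,\|v\|_M,\qquad D(x+v,y)\le2D(x,y)+\|v\|_M^2.
$$

*Proof.* For every real $\tau$,

$$
0\le D(x+\tau v,y)\le D(x,y)+\tau\langle\nabla f(x)-\nabla f(y),v\rangle+\frac{\tau^2}2\|v\|_M^2.
$$

Nonnegativity of this polynomial in $\tau$ gives the first claim. For the second, set $\tau=1$ and use $\sqrt{2D(x,y)}\|v\|_M\le D(x,y)+\frac12\|v\|_M^2$. ∎

**Lemma A.2 (Stale residuals).** Under the conditions of Theorem 2, and with the notation of Section A.1,

$$
\mathbb E\sum_{t=1}^T\langle g_t,z_t-w_t\rangle\le6\sqrt{\bar P\bar Q}.
$$

Furthermore, $\zeta=\sum_{t=1}^T(z_t-w_t)$ satisfies $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|_M^2\le\Omega\bar P$.

*Proof.* The map $\mathrm{pa}$ makes $\{0,\dots,T\}$ a tree rooted at $0$. By convention, set $\nu(0)=J$ and $\mathrm{pa}(0)=0$. Let $I_b$ be the set of $t\in[T]$ whose path to the root contains $b$. Thus $I_0=[T]$, and $I_b=[b,b+2^{\nu(b)})\cap[T]$ for $b\ge1$. In all cases $|I_b|\le2^{\nu(b)}$.

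Let $v_0=w_0$, and let $v_b=w_b-w_{\mathrm{pa}(b)}$ for $b\ge1$. Let $\xi_b=\mathcal R_{m_{\nu(b)}}(v_b)-v_b$ be the error made in round $b$. Unrolling line 2 gives

$$
z_t-w_t=\sum_{b:\,t\in I_b}\xi_b. \tag{11}
$$

Both $v_b$ and $g_{\mathrm{pa}(b)}$ are determined before $\xi_b$ is drawn. By (3), the $\xi_b$ are martingale differences and $\mathbb E\langle g_{\mathrm{pa}(b)},\xi_b\rangle=0$.

For $c\in[T]$ and $0\le b\le T$, define

$$
X_c=\sqrt{2\omega_{\nu(c)}D(y_{\mathrm{pa}(c)},y_c)},\qquad Y_b=\frac{2^{\nu(b)}\|\xi_b\|_M}{\sqrt{\omega_{\nu(b)}}}.
$$

Each pair $(\mathrm{pa}(c),c)$ is an edge of level $\nu(c)$. By (3) and (5), $\mathbb EY_b^2\le\omega_{\nu(b)}\mathbb E\|v_b\|_1^2$. Consequently,

$$
\mathbb E\|X\|_2^2\le\bar Q,\qquad\mathbb E\|Y\|_2^2\le\mathbb EP+\omega_J\le\bar P. \tag{12}
$$

Summing (11) gives $\zeta=\sum_b|I_b|\xi_b$. This has mean zero, and orthogonality of martingale differences gives

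$$
\mathbb E\|\zeta\|_M^2\le\sum_b\omega_{\nu(b)}\mathbb EY_b^2\le\Omega\bar P.
$$

For the first claim, telescope the gradients along paths in the tree:

$$
\sum_{t\in I_b}g_t=|I_b|\,g_{\mathrm{pa}(b)}+\sum_{c\in I_b}|I_c|\,\big(g_c-g_{\mathrm{pa}(c)}\big).
$$

Together with (11), this gives

$$
\mathbb E\sum_t\langle g_t,z_t-w_t\rangle=\mathbb E\sum_{b=0}^T\sum_{c\in I_b}|I_c|\,\langle g_c-g_{\mathrm{pa}(c)},\xi_b\rangle. \tag{13}
$$

Group the pairs $(b,c)$ by their level difference $i=\nu(b)-\nu(c)\ge0$. Condition (5) gives $\omega_{\nu(b)}/\omega_{\nu(c)}\le2^{i/2}$. By Lemma A.1, each summand is at most

$$
2^{-i}\sqrt{\frac{\omega_{\nu(b)}}{\omega_{\nu(c)}}}\,X_cY_b\le2^{-3i/4}X_cY_b.
$$

We count the pairs in each group and apply Cauchy–Schwarz.

- For $i=0$, the pairs are $(c,c)$ with $c\in[T]$, together with $(0,T)$. Each $b$ occurs once and each $c$ at most twice, so $\sum X_cY_b\le\sqrt2\,\|X\|_2\|Y\|_2$.
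- For $i\ge1$, the set $I_b$ contains at most $2^{i-1}$ odd multiples of $2^{\nu(b)-i}$, so each $b$ occurs at most $2^{i-1}$ times. Each $c$ has at most one proper ancestor of a given level, so it occurs at most once. Hence $\sum X_cY_b\le2^{(i-1)/2}\|X\|_2\|Y\|_2$.

The double sum in (13) is therefore at most

$$
\Big(\sqrt2+\frac1{\sqrt2}\sum_{i\ge1}2^{-i/4}\Big)\|X\|_2\|Y\|_2\le6\,\|X\|_2\|Y\|_2.
$$

Take expectations, and apply Cauchy–Schwarz and (12). ∎

### A.4 Proof of Theorem 1: Lower Bound

Suppose the output depends on $k'\le k$ steps. These steps and the coordinate vectors they use form a connected graph with at most $2k'$ edges, and hence at most $2k'+1$ vertices. At most $k'+1$ of the vertices are coordinate vectors. The output thus has at most $s=k+1$ nonzero entries.

If $2s>n$, then $\lambda_{2k+1}=0$ and there is nothing to prove. Otherwise, let $S$ be a set of size $2s$ attaining $\lambda_{2k+1}$, and let $u$ be the uniform distribution on $S$. Define

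$$
f(x)=\tfrac12\|x-u\|_M^2+2\lambda_1\sum_{i\notin S}x_i.
$$

Its Hessian is $M$, and $f^*=f(u)=0$.

By (2), $|\langle M(x-u),e_i-e_j\rangle|\le2\lambda_1$ for all $x\in\Delta$. Moving all mass outside $S$ to one coordinate in $S$ therefore does not increase $f$. It also does not increase the number of nonzero entries. So it suffices to consider $x\in\Delta$ supported on at most $s$ coordinates of $S$. For such $x$,

$$
\|x-u\|_2^2=\|x\|_2^2-\frac1{2s}\ge\frac1{2s}.
$$

The vector $x-u$ is balanced and supported on $S$, and hence

$$
f(x)\ge\frac{\lambda_{2k+1}}2\|x-u\|_2^2\ge\frac{\lambda_{2k+1}}{4(k+1)}.\qquad∎
$$
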